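# A short proof of convergence for the modified Weiszfeld algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the Vardi-Zhang modification of Weiszfeld's algorithm converges monotonically, from every starting point, to the solution of the Fermat-Weber problem with noncollinear data. The proof rests on one inequality: each step solves the problem exactly for suitably rescaled weights.

## 1. Introduction and main results

This note reproves the convergence theorem of Vardi and Zhang (2001), along with their monotonicity and fixed-point statements. Sect. 2 contains the whole proof, which assumes no earlier result on the algorithm. Sect. 3 carries the argument over to their more general cost functions.

**The location problem:** We are given distinct, noncollinear *data points* $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ and weights $\eta_1,\dots,\eta_m>0$. The task is to minimize

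$$C(\mathbf y)\equiv\sum_i\eta_i d_i(\mathbf y),\qquad d_i(\mathbf y)\equiv\|\mathbf y-\mathbf x_i\|, \tag{1}$$

where the norm is Euclidean. The function $C$ is positive and continuous, and it tends to infinity with $\|\mathbf y\|$. It is strictly convex because every line misses some data point. Hence it has exactly one minimizer $\mathbf M$.

**The algorithm:** For $\mathbf y\in\mathbb R^d$ put

$$W(\mathbf y)\equiv\sum_{\mathbf x_i\ne\mathbf y}\frac{\eta_i}{d_i(\mathbf y)},\qquad \widetilde R(\mathbf y)\equiv\sum_{\mathbf x_i\ne\mathbf y}\eta_i\frac{\mathbf x_i-\mathbf y}{d_i(\mathbf y)},\qquad r(\mathbf y)\equiv\|\widetilde R(\mathbf y)\|. \tag{2}$$

Away from the data, Weiszfeld (1937) moves from $\mathbf y$ to the weighted average $\widetilde T(\mathbf y)\equiv\mathbf y+\widetilde R(\mathbf y)/W(\mathbf y)$. Vardi and Zhang (2001) take a shortened step at a data point; see also Ostresh (1978). Let $\eta(\mathbf y)$ equal $\eta_k$ if $\mathbf y=\mathbf x_k$, and $0$ if $\mathbf y$ is not a data point. Set

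$$\gamma(\mathbf y)\equiv\min\{1,\eta(\mathbf y)/r(\mathbf y)\}, \tag{3}$$

where $0/0=0$ and $\eta_k/0=\infty$. Their iteration is

$$T(\mathbf y)\equiv\{1-\gamma(\mathbf y)\}\widetilde T(\mathbf y)+\gamma(\mathbf y)\mathbf y=\mathbf y+\{1-\gamma(\mathbf y)\}\frac{\widetilde R(\mathbf y)}{W(\mathbf y)}. \tag{4}$$

Under the assumptions above, we prove their three results.

**Fixed points:**

$$\mathbf y=\mathbf M\iff T(\mathbf y)=\mathbf y\iff r(\mathbf y)\le\eta(\mathbf y). \tag{5}$$

**Monotonicity:**

$$C(T(\mathbf y))<C(\mathbf y)\quad\text{whenever }\mathbf y\ne\mathbf M. \tag{6}$$

**Convergence Theorem:**

$$\text{For every }\mathbf y_0\in\mathbb R^d,\text{ the iterates }\mathbf y_{n+1}\equiv T(\mathbf y_n)\text{ converge to }\mathbf M. \tag{7}$$

**Earlier proofs:** Vardi and Zhang obtain descent at the data points by minimizing a nonsmooth surrogate function. They then invoke the theorem of Kuhn (1973) for sequences that avoid the data. Kuhn's proof needs descent away from the data, an optimality criterion, continuity of the Weiszfeld map, a limit formula showing that nonoptimal data points repel, and a subsequence argument. Mordukhovich and Nam (2013) give a modern account.

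The simplest earlier proof we know is that of Beck and Sabach (2015). For sequences avoiding the data, they combine a descent lemma with the gradient inequality to get Fejér monotonicity, and deduce that the iterates converge. They then identify the limit in two cases, according to whether it is a data point. Nguyen (2018) follows this route for a projected algorithm. To reach (7), one must still add an analysis of the step taken at a data point.

We replace these ingredients by the single inequality (8), which holds at data points and elsewhere, and we evaluate it at two points. The proof uses no surrogate function, derivative, optimality criterion, continuity of the iteration, repulsion lemma or Fejér monotonicity. It never asks whether a limit is a data point. Kuhn's theorem and his optimality criterion come out as consequences.

Several elements are borrowed. The proof of (8) is the classical balance-of-forces, or weak duality, argument; see Kuhn (1967). Ratios of new residuals to old weights, and dual certificates built from least-squares solutions, appear in analyses of damped or thresholded reweighted least squares (Straszak and Vishnoi 2016; Ene and Vladu 2019). The sum in (9) occurs in Kuhn's descent proof, and the idea of reaching a contradiction from a growing distance is also his. That the iterates eventually avoid the nonoptimal data points was observed by Vardi and Zhang. Our contribution is to derive all of (5)–(7) from (8), with the short argument at (11) in place of an analysis of limit points.

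## 2. Proofs of (5)–(7)

Fix $\mathbf y$, and write $a_i\equiv d_i(\mathbf y)$ and $b_i\equiv d_i(T(\mathbf y))$ for the distances before and after the step. Let $\rho_i\equiv b_i/a_i$ if $a_i>0$, and $\rho_i\equiv1$ if $a_i=0$. We shall show that *$T(\mathbf y)$ solves the Fermat-Weber problem with weights $\eta_i\rho_i$*, that is,

$$\sum_i\eta_i\rho_i\,b_i\le\sum_i\eta_i\rho_i\,d_i(\mathbf z)\qquad\text{for all }\mathbf z\in\mathbb R^d. \tag{8}$$

We first deduce (5)–(7) from (8).

*Proof of (5) and (6).* Taking $\mathbf z=\mathbf y$ in (8) gives $\sum_i\eta_i\rho_i(b_i-a_i)\le0$. Therefore

$$0\le\sum_i\eta_i(\rho_i-1)^2a_i=\sum_i\eta_i(\rho_i-1)(b_i-a_i)\le C(\mathbf y)-C(T(\mathbf y)). \tag{9}$$

If $C(T(\mathbf y))=C(\mathbf y)$, then every $\rho_i$ equals $1$. In that case (8) says that $T(\mathbf y)$ minimizes $C$, and hence so does $\mathbf y$. This proves (6), and shows that only $\mathbf M$ can be a fixed point. Conversely, $T(\mathbf M)=\mathbf M$ by (9) and the uniqueness of $\mathbf M$. The second equivalence in (5) is immediate from (3) and (4).

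*Proof of (7).* If $\mathbf y$ is not a data point, then $\rho_ib_i=b_i^2/a_i\ge2b_i-a_i$ for all $i$. Taking $\mathbf z=\mathbf M$ in (8) then gives

$$2C(T(\mathbf y))-C(\mathbf y)\le C(\mathbf M)\max_i\rho_i. \tag{10}$$

By (9), $C(\mathbf y_n)$ decreases to a limit $L$. Suppose that $L>C(\mathbf M)$, and fix $q$ with $1<q<L/C(\mathbf M)$. By (6) the $\mathbf y_n$ are distinct, so only finitely many of them are data points. At $\mathbf y=\mathbf y_n$ the left side of (10) tends to $L$. Hence for every large $n$ there is an index $k=k_n$ with $\rho_k\ge q$. Keeping only the $k$th term in (9), we get

$$\eta_k(q-1)(1-1/q)\,b_k\le C(\mathbf y_n)-C(\mathbf y_{n+1})\to0 .$$

Thus, for large $n$,

$$0<d_{k_n}(\mathbf y_n)<d_{k_n}(\mathbf y_{n+1}),\quad\text{and both distances tend to }0. \tag{11}$$

But (11) is impossible. It implies

$$\|\mathbf x_{k_n}-\mathbf x_{k_{n+1}}\|\le d_{k_n}(\mathbf y_{n+1})+d_{k_{n+1}}(\mathbf y_{n+1})\to0,$$

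so $k_n$ is eventually a constant $k$, the data points being distinct. From then on $d_k(\mathbf y_n)$ is positive and increasing, and yet it tends to $0$.

Hence $L=C(\mathbf M)$. The sequence $\{\mathbf y_n\}$ is bounded, since $C(\mathbf y_n)\le C(\mathbf y_0)$, and each of its limit points minimizes $C$. So $\mathbf y_n\to\mathbf M$.

*Proof of (8).* It is enough to find vectors $\mathbf v_1,\dots,\mathbf v_m$ with sum zero such that

$$\|\mathbf v_i\|\le\eta_i\rho_i,\qquad\langle\mathbf v_i,T(\mathbf y)-\mathbf x_i\rangle=\eta_i\rho_ib_i. \tag{12}$$

Indeed, the Cauchy-Schwarz inequality then gives

$$\sum_i\eta_i\rho_ib_i=\sum_i\langle\mathbf v_i,T(\mathbf y)-\mathbf x_i\rangle=\sum_i\langle\mathbf v_i,\mathbf z-\mathbf x_i\rangle\le\sum_i\eta_i\rho_id_i(\mathbf z).$$

For $\mathbf x_i\ne\mathbf y$ take $\mathbf v_i\equiv\eta_i\{T(\mathbf y)-\mathbf x_i\}/a_i$, which satisfies (12). Omitting the argument $\mathbf y$ from $W,\widetilde R,r,\gamma$, we have by (2) and (4)

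$$\sum_{\mathbf x_i\ne\mathbf y}\mathbf v_i=W\{T(\mathbf y)-\mathbf y\}-\widetilde R=-\gamma\widetilde R .$$

If $\mathbf y$ is not a data point, then $\gamma=0$ and we are done. If $\mathbf y=\mathbf x_k$, take $\mathbf v_k\equiv\gamma\widetilde R$, whose length is $\min(r,\eta_k)\le\eta_k=\eta_k\rho_k$. When $r\le\eta_k$, we have $T(\mathbf y)=\mathbf x_k$, and the equality in (12) reads $0=0$. When $r>\eta_k$, the vector $\mathbf v_k$ has length $\eta_k$ and the direction of $T(\mathbf y)-\mathbf x_k$, so the equality holds again. This proves (8), and with it (5)–(7). ∎

## 3. Extensions

The argument also gives the results in Sect. 3 of Vardi and Zhang (2001). Here the $m\ge2$ distinct data points may be collinear, and

$$C(\mathbf y)\equiv\sum_i\phi_i(d_i(\mathbf y)), \tag{13}$$

where each $\phi_i$ is continuously differentiable on $[0,\infty)$, with $\phi_i(0)=0$ and $\phi_i'>0$ on $(0,\infty)$.

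**The algorithm for (13):** Given $\mathbf y$, define $W,\widetilde R,r$ by (2), with $s_i\equiv\phi_i'(d_i(\mathbf y))$ in place of $\eta_i$. Let $\phi_{\mathbf y}\equiv\phi_k$ if $\mathbf y=\mathbf x_k$, and $\phi_{\mathbf y}\equiv0$ if $\mathbf y$ is not a data point. Put $\eta(\mathbf y)\equiv\phi_{\mathbf y}'(0)$. Written in terms of its step length $t$, their iteration is

$$T(\mathbf y)\equiv\mathbf y+t\,\frac{\widetilde R}{r},\qquad t\in\arg\min_{0\le u\le r/W}h(u),\qquad h(u)\equiv\phi_{\mathbf y}(u)-ru+\frac{Wu^2}{2}, \tag{14}$$

with $T(\mathbf y)\equiv\mathbf y$ if $r=0$.

**Properties of (14):** If every $\phi_i(\sqrt u)$ is concave in $u$, then

$$C(T(\mathbf y))\le C(\mathbf y)\quad\text{for all }\mathbf y. \tag{15}$$

If every $\phi_i$ is also convex, then, with $C_*\equiv\min C$,

$$C(T(\mathbf y))=C(\mathbf y)\iff T(\mathbf y)=\mathbf y\iff r\le\eta(\mathbf y)\iff C(\mathbf y)=C_*, \tag{16}$$

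and the iterates from any starting point satisfy

$$C(\mathbf y_n)\to C_*. \tag{17}$$

*Remark.* Both hypotheses hold for $\phi_i(u)=\eta_iu^{p_i}$ with $\eta_i>0$ and $1\le p_i\le2$. When the minimizer is unique, (17) gives convergence of the iterates to it, as in Sect. 2.

*Proof of (15)–(17).* Define $a_i,b_i,\rho_i$ as before. For (15) we use the majorization of Vardi and Zhang. Concavity gives $\phi_i(b_i)-\phi_i(a_i)\le s_i(b_i^2-a_i^2)/(2a_i)$ when $a_i>0$. Since $b_i^2-a_i^2=t^2-2\langle T(\mathbf y)-\mathbf y,\mathbf x_i-\mathbf y\rangle$, summation yields

$$C(T(\mathbf y))-C(\mathbf y)\le h(t)\le h(0)=0 .$$

From now on the $\phi_i$ are convex. Then $C$ has bounded sublevel sets and attains its minimum at some $\mathbf z$. Also, $h'$ is strictly increasing and $h'(r/W)\ge0$. So $t=0$ if $r\le\eta(\mathbf y)$. Otherwise $t>0$ and $h'(t)=0$, whence $\phi_{\mathbf y}(t)\le t\phi_{\mathbf y}'(t)=rt-Wt^2$. In both cases

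$$Wt^2/2\le C(\mathbf y)-C(T(\mathbf y)). \tag{18}$$

Thus the first three conditions in (16) are equivalent, and they follow from the fourth.

If $\mathbf y$ is a fixed point or is not a data point, then (14) coincides with (4) for the weights $s_i$. In these cases (8) holds with $s_i$ in place of $\eta_i$, since its proof needs neither noncollinearity nor a positive weight at $\mathbf y$ itself. Moreover, convexity of the $\phi_i$ gives

$$C(\mathbf y)-C_*\le\sum_is_i\{a_i-d_i(\mathbf z)\}. \tag{19}$$

At a fixed point, the right side is at most $0$ by (8). This completes the proof of (16).

If $\mathbf y$ is not a data point, then $\rho_ib_i\ge2b_i-a_i\ge a_i-2t$, so (8) and (19) give

$$C(\mathbf y)-C_*\le\Big(\max_i\rho_i-1\Big)\sum_is_id_i(\mathbf z)+2t\sum_is_i. \tag{20}$$

Along the iteration, all the $a_i$ are at most some constant $B$. As $\phi_i'(u)$ is nondecreasing and $\phi_i'(u)/u$ is nonincreasing, we have $s_i\le\phi_i'(B)$ and $W\ge\min_i\phi_i'(B)/B>0$. Hence the step lengths $t_n$ tend to $0$, by (18).

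Suppose that $\lim C(\mathbf y_n)>C_*$. By (15) and (16) the $\mathbf y_n$ are distinct, so they eventually avoid the data. By (20) there is a $q>1$ such that, for every large $n$, some $k=k_n$ has $\rho_k\ge q$. Then $0<(q-1)a_k\le b_k-a_k\le t_n\to0$. This yields (11), which we have shown to be impossible. Hence (17) holds. ∎
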